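# ROBUSTNESS THROUGH THE PRIOR: A LOGARITHMIC WORST-CASE PRICE IN ESTIMATING A NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract:** A flat-tailed prior keeps the posterior mode within a bounded distance of the maximum likelihood estimate. We ask what is lost by obtaining this guarantee from a prior. For a $p$-variate normal mean with identity covariance, we compare estimators that move the observation by at most $B$ through their savings in quadratic Bayes risk under a nominal prior. For fixed $p\ge2$ and $B\to0$, the best such estimator beats the best posterior mode by a worst-case factor of $\frac12\log(1/B)+O(1)$. The worst case is over nominal priors, allowed to depend on $B$, under which savings of $B^2$ are possible. Proper flat-tailed priors achieve this factor, and no other posterior mode or mean improves on it. For $1\le B\le c\sqrt p$, with $c$ an absolute constant, the factor is at least $c\{\log(\sqrt p/B)\}^{1/2}$.

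**Key words and phrases:** Bayesian robustness, flat-tailed prior, limited translation, obstacle problem, posterior mode.

## 1. Introduction

Let $y\sim N_p(\theta,I)$, and write $|\cdot|$ for the Euclidean norm. A regularized estimate of $\theta$ has the form

$$\tilde\theta(y)=\arg\min_\theta\ \tfrac12|y-\theta|^2+\lambda J(\theta),\tag{1.1}$$

and is the posterior mode for $\pi\propto e^{-\lambda J}$. Li and Goel (2006) call it *strongly robust* if its distance from the maximum likelihood estimate (MLE) $y$ is bounded. They prove strong robustness for their Class 3 priors, those for which $\tau[\pi]=|\nabla\log\pi|$ is bounded, and also for the LASSO and the group LASSO. Their recommendation is to choose such a prior in advance, so that robustness needs no later check. Berger (1980) and Pericchi and Smith (1992) study posterior means in the same spirit.

The MLE is itself strongly robust, so the value of a robust prior lies in how well it still uses prior information. There is a natural benchmark. The limited translation rule of Efron and Morris (1971) computes the Bayes estimate under the prior that one believes, and then truncates its displacement from the MLE. Multivariate versions are studied by Ghosh, Papageorgiou and Forrester (2009). In this paper, we ask how close any choice of prior can come to this benchmark at the same bound $B$ on the displacement.

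The obstruction is that posterior modes and means are gradients (Brown (1971), Gribonval and Nikolova (2020)), while a truncated gradient usually is not. We determine the worst-case cost of this obstruction, with its exact leading constant, when $p\ge2$ is fixed and $B\to0$. We also show that the cost is unbounded when $B\geq 1$ and $\sqrt p/B\to\infty$. We know of no earlier bound on this cost in either direction.

The closest earlier work is analytic. By duality, our problem concerns the equation $\Delta m=\operatorname{div}(bm)$ for a probability density $m$. Bogachev and Röckner (1995) bound the $L^2(m)$ norm of $\nabla\log m$ by that of $b$. Bogachev, Popova and Shaposhnikov (2018), using a construction of Ornstein (1962), show that the $L^1$ analogue fails in the plane. Their example is a qualitative precursor of our Theorem 2, but it does not concern normal mixtures and gives no rate in $B$. Our upper bound borrows the obstacle method with which Ouyang, Spector and Stockdale (2026) prove a dimension-free weak-type inequality for the Riesz transform. In our version the unknown is vector-valued, and the obstacle is itself an unknown probability density.

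Section 2 defines the classes of estimators and states the upper bound, Theorem 1. Section 3 constructs a matching example, and Section 4 gives the high-dimensional example. Consequences for the LASSO bound and for admissible estimators are in Section 5. Section 6 lists what remains open, and Section 7 contains the proof of Theorem 1.

## 2. Efficiency of Flat-tailed Priors

We first measure the gain from prior information, then introduce three classes of robust estimators, and then compare them.

### 2.1. Savings in Bayes risk

Let $\phi_u$ be the $N(0,uI)$ density. The *nominal prior* $\pi_0$ is any probability measure on $\mathbb R^p$. Put $m=\pi_0*\phi_1$ and $s=\nabla\log m$, so that $E(\theta-y\mid y)=s(y)$. For bounded $d$, the *savings* of the estimator $y+d(y)$ are

$$S(d)=E|y-\theta|^2-E|y+d(y)-\theta|^2=\int\big(2d\cdot\nabla m-|d|^2m\big).\tag{2.1}$$

We say that the estimator has *radius* $B$ if $|d|\le B$ everywhere. Strong robustness means that some finite radius exists. For $x\ge0$, let

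$$H_B(x)=\max_{0\le r\le B}(2rx-r^2)=x^2-(x-B)_+^2.$$

This function is convex and increasing.

### 2.2. Three classes of robust estimators

**Definitions: Best savings at radius $B$**

*All estimators.* $S_{\rm all}(B)$ is the supremum of $S(d)$ over measurable $d$ with $|d|\le B$.

*Gradient estimators.* $S_{\rm grad}(B)$ is the supremum of $S(\nabla g)$ over $B$-Lipschitz functions $g$.

*Flat-tailed priors.* $S_{\rm flat}(B)$ is the supremum of the savings of posterior modes over proper, positive, continuously differentiable priors $\pi$ with $\tau[\pi]\le B$.

The working prior $\pi$ may be chosen with full knowledge of $\pi_0$. The modes in the last class have radius $B$, since $\tilde\theta-y=\nabla\log\pi(\tilde\theta)$. Pointwise maximization in (2.1) gives

$$S_{\rm all}(B)=\int H_B(|s|)\,m,\tag{2.2}$$

and the maximizer is the limited translation rule $d^*=s\min(1,B/|s|)$. For $p=1$ every bounded $d$ is a derivative, so $S_{\rm grad}=S_{\rm all}$.

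The next lemma uses the known gradient representation of Bayes rules cited in Section 1.

**Lemma 1.**

1. *Every posterior mode or posterior mean of radius $B$ has savings at most $S_{\rm grad}(B)$. The prior need not be proper, smooth or log-concave.*
2. *If $B\le1$, then $S_{\rm grad}(B)-4pB^3\le S_{\rm flat}(B)\le S_{\rm grad}(B)$.*

**Proof.** For a mode, put $g(y)=\max_\theta\{\log\pi(\theta)-|y-\theta|^2/2\}$. Then $g+|y|^2/2$ is a finite supremum of affine functions and has subgradient $\tilde\theta(y)$. Hence $g$ is locally Lipschitz and $\nabla g=\tilde\theta-y$ almost everywhere. For a mean, take $g=\log(\pi*\phi_1)$. In both cases $g$ is $B$-Lipschitz, which proves part 1.

For part 2, let $g$ be $B$-Lipschitz. Replacing $g$ by $\min(g,A-B|y|)$ changes $S(\nabla g)$ by $o(1)$ as $A\to\infty$, so we may assume $g\le A-B|y|$. Put $h=g*\phi_{B^2}$. Then $h\le A-B|y|$ and $|\nabla h|\le B$. With $Z\sim N_p(0,I)$, the Hessian $\nabla^2h=B^{-1}E\{\nabla g(y+BZ)Z^T\}$ has operator norm at most $\sqrt{2/\pi}<1$. Thus $y\mapsto y+\nabla h(y)$ is a diffeomorphism. Define, up to normalization,

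$$\log\pi(\theta)=\min_y\{h(y)+|y-\theta|^2/2\}.$$

The minimizer solves $\theta=y+\nabla h(y)$, and $\nabla\log\pi(\theta)=\nabla h(y)$. So $\tau[\pi]\le B$, and $\pi\le e^h$ is integrable. Moreover, $\log\pi(\theta)-|y-\theta|^2/2\le h(y)$, with equality exactly when $\theta=y+\nabla h(y)$. This point is therefore the posterior mode.

By Jensen's inequality,

$$S(\nabla h)\ge\int(2\nabla g\cdot\nabla m'-|\nabla g|^2m'),\qquad m'=\pi_0*\phi_{1+B^2}.$$

For $u\ge1$, the Cauchy–Schwarz inequality gives

$$\|\partial_u\phi_u\|_1\le\tfrac12E\big||Z|^2-p\big|\le p,\qquad\|\partial_u\nabla\phi_u\|_1\le\tfrac12E\big\{|Z|\,\big||Z|^2-p-2\big|\big\}\le\tfrac32p.$$

Hence $S(\nabla h)\ge S(\nabla g)-3pB^3-pB^4$. ∎

### 2.3. The largest possible loss

**Theorem 1.** *For every $p\ge1$, every $B>0$ and every nominal prior,*

$$S_{\rm all}(B)\le K\,S_{\rm grad}(B),\qquad K=6+\frac12\log_+\frac{\sqrt{p+2}}{B}.\tag{2.3}$$

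*Consequently, $S_{\rm flat}(B)\ge S_{\rm all}(B)/K-4pB^3$ when $B\le1$.*

The next section shows that the logarithm and its coefficient $\frac12$ are both necessary as $B\to0$. Section 4 shows that some dependence on $p$ is necessary too.

## 3. A Dipole Prior

Both of our examples are periodic functions cut off to a large box.

**Lemma 2.** *Let $f\ge0$ be bounded and periodic, with a rectangular period cell and average one. Put $M=f*\phi_1$. Let $Q$ be a box with $R$ cells along each side, and let $\pi_0$ have density $f1_Q/|Q|$. As $R\to\infty$, uniformly over $|d|\le B$,*

$$S(d)=\frac1{|Q|}\int_Q\big(2d\cdot\nabla M-|d|^2M\big)+o(1).\tag{3.1}$$

**Proof.** We have

$$|Q|m(y)-M(y)1_Q(y)=\int\phi_1(y-\theta)f(\theta)\{1_Q(\theta)-1_Q(y)\}\,d\theta.$$

The same identity holds with $\nabla m,\nabla M,\nabla\phi_1$ in place of $m,M,\phi_1$. Both differences have $L^1$ norm at most

$$\|f\|_\infty\int(\phi_1+|\nabla\phi_1|)(z)\,|Q\triangle(Q+z)|\,dz=o(|Q|).$$

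Now apply (2.1). ∎

**Theorem 2.** *There are absolute constants $B_0,C>0$ with the following property. For every $p\ge2$ and $B\le B_0$, some nominal prior satisfies*

$$S_{\rm all}(B)\ge B^2,\qquad S_{\rm all}(B)\ge\Big(\frac12\log\frac1B-C\Big)S_{\rm grad}(B).$$

*Its density lies between $1/2$ and $3/2$ times the uniform density on a box.*

**Proof.** The functions constructed here depend only on the first two coordinates, and $C$ denotes absolute constants. Let $\Gamma$ be a periodic Green function of the plane, so that $\Delta\Gamma=\sum_{k\in\mathbb Z^2}\delta_k-1$. The function $\Gamma_0(x)=\Gamma(x)-(2\pi)^{-1}\log|x|$ is smooth for $|x|<1$. For $L\ge1$, put $U_u=\Gamma(\cdot/L)*\phi_u$.

The gradient of $\Gamma(\cdot/L)$ has norm at most $C/\operatorname{dist}(\cdot,L\mathbb Z^2)$, whose integrals over unit squares are bounded uniformly in $L$. So there is an absolute $\kappa>0$ with $\kappa|\nabla U_1|\le1/2$. Apply Lemma 2 with

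$$f=1+\kappa\,\partial_1U_1,\qquad M=1+\kappa\,\partial_1U_2,\qquad L^2=\frac{\kappa\ell}{2B},\qquad\ell=\log\frac1B.$$

Both $f$ and $M$ take values in $[1/2,3/2]$.

We first bound $S_{\rm all}$ from below. Write $r=|y|$ in the plane. The logarithmic part of $\Gamma$ contributes $y(1-e^{-r^2/4})/(2\pi r^2)$ to $\nabla U_2$. For $r\le L/2$, the part $\Gamma_0$ contributes $O(L^{-2})$ to $\nabla^2U_2$. To see this, split $\Gamma_0$ with a smooth cutoff that equals one on $|x|\le3/4$ and is supported in $|x|<1$. The inner piece has bounded second derivatives, and the outer piece contributes only a Gaussian tail at distance $L/4$. Since $|\nabla(y_1/r^2)|=r^{-2}$,

$$|\nabla M|\ge\kappa\Big\{\frac1{2\pi r^2}-C\big(e^{-r^2/4}+L^{-2}\big)\Big\},\qquad1\le r\le L/2.$$

For small $B$ we have $B^{-1/2}\le L/2$. In each cell, take $d=B\nabla M/|\nabla M|$ on the annulus $1\le r\le B^{-1/2}$, and $d=0$ elsewhere and where $\nabla M=0$. Then (3.1) gives

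$$S_{\rm all}(B)\ge\frac{\kappa B(\ell-C)}{L^2}-o(1)=2B^2\Big(1-\frac C\ell\Big)-o(1).\tag{3.2}$$

We now bound $S_{\rm grad}$ from above. With $\psi=\partial_2U_2$,

$$\nabla M=\kappa(\Delta U_2,\,0)+\kappa(-\partial_2\psi,\,\partial_1\psi).$$

For smooth $B$-Lipschitz $g$,

$$\nabla g\cdot(-\partial_2\psi,\partial_1\psi)=\partial_1(\psi\,\partial_2g)-\partial_2(\psi\,\partial_1g).$$

Its integral over $Q$ is at most $B\|\psi\|_\infty|\partial Q|=o(|Q|)$. By mollification, this bound holds for every $B$-Lipschitz $g$. Also $\Delta U_2=\Theta-L^{-2}$, where $\Theta\ge0$ has average $L^{-2}$. Since $M\ge1/2$, (3.1) gives

$$S(\nabla g)\le\frac{2\kappa B}{L^2}+\sup_{x\ge0}\Big(\frac{2\kappa x}{L^2}-\frac{x^2}2\Big)+o(1)=\frac{4B^2}\ell\Big(1+\frac2\ell\Big)+o(1).\tag{3.3}$$

The theorem follows from (3.2) and (3.3) on taking $R$ large. ∎

Around each lattice point, the score decays like $r^{-2}$. The limited translation rule gains equally from every dyadic annulus out to radius $B^{-1/2}$. For a gradient estimator, the gains and losses away from the lattice points cancel to leading order.

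**Corollary 1.** *Fix $p\ge2$. As $B\to0$,*

$$\sup_{\pi_0:\ S_{\rm all}(B)\ge B^2}\ \frac{S_{\rm all}(B)}{S_{\rm flat}(B)}=\frac12\log\frac1B+O(1).$$

*The same holds if $S_{\rm flat}(B)$ is replaced by the best savings among all posterior modes and means of radius $B$.*

**Proof.** Theorem 2 and Lemma 1 give the lower bounds. If $S_{\rm all}(B)\ge B^2$, Theorem 1 bounds the ratios by $K/(1-4pBK)=K+o(1)$. ∎

Thus, in this worst-case sense, no class of priors improves on Class 3 beyond the additive constant.

## 4. High Dimensions

The radius in Theorem 2 is small, and so are the savings. In high dimensions the loss also occurs at large radii.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Whenever $1\le B\le c\sqrt p$, some nominal prior with a bounded, compactly supported density satisfies*

$$S_{\rm all}(B)\ge B^2,\qquad S_{\rm all}(B)\ge c\Big(\log\frac{\sqrt p}B\Big)^{1/2}S_{\rm grad}(B).$$

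For example, take $B=\varepsilon\sqrt p$ with $\varepsilon$ small and $p$ large. The limited translation rule then removes at least the fraction $\varepsilon^2$ of the risk of the MLE. No posterior mode or mean of the same radius recovers more than a fraction $O(\{\log(1/\varepsilon)\}^{-1/2})$ of its savings.

**Proof.** Let $k$ be the largest integer with $16^k\le\sqrt p/(4B)$, and put

$$T=2\cdot16^k,\qquad N=\lfloor16^{-k}p\rfloor,\qquad A^2=16^kN.$$

If $c$ is small, then $k\ge44$ and $N\ge420$. Also $p/2\le A^2\le p$ and $B\le A/T$.

For $j=1,\ldots,k$, choose disjoint sets $I_j$ of $p_j=16^{k-j}N$ coordinates. This is possible because $\sum p_j\le A^2/15$. Put $\omega_j=4^{-j}$, so that $p_j=A^2\omega_j^2$, and define

$$F_u(y)=\prod_{j=1}^k\prod_{i\in I_j}\{1+a_j(u)\cos\omega_jy_i\},\qquad a_j(u)=e^{-u\omega_j^2/2}.$$

These functions have average one and satisfy $F_u*\phi_1=F_{u+1}$ and $\Delta F_u=2\partial_uF_u$. Apply Lemma 2 with

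$$f=\frac1T\int_0^TF_u\,du,\qquad M=\frac1T\int_1^{T+1}F_u\,du.$$

As period cell, take the product of $[0,2\pi/\omega_j]$ over the coordinates in each $I_j$ and $[0,1]$ over the remaining coordinates.

A cell $\mathcal C$ has diameter at most $(4\pi^2kA^2+p)^{1/2}\le7A\sqrt k$, and the normal derivative of $M$ vanishes on its boundary. For $B$-Lipschitz $g$,

$$\int_{\mathcal C}\nabla g\cdot\nabla M=\frac2T\int_{\mathcal C}g\,(F_1-F_{T+1})\le\frac{14BA\sqrt k}T|\mathcal C|.$$

Therefore

$$S_{\rm grad}(B)\le28BA\sqrt k/T+o(1).\tag{4.1}$$

An unrestricted estimator can identify the most useful block and spend its whole radius there. Let $P_u$ and $E_u$ refer to the density $F_u/|\mathcal C|$ on a cell. The coordinates are independent. The statistic $\hat a_j=2p_j^{-1}\sum_{I_j}\cos\omega_jy_i$ has mean $a_j(u)$ and variance at most $2/p_j$. Let $\hat\jmath$ be the first $j$ with $\hat a_j\ge1/6$, or $k$ if there is none.

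If $16^j\le u\le2\cdot16^j$, then $a_j(u)\ge e^{-1}$, while $a_l(u)\le e^{-8}$ for $l<j$. Both bounds are more than $1/7$ away from $1/6$. By Chebyshev's inequality,

$$P_u(\hat\jmath\ne j)\le98\sum_lp_l^{-1}\le105/N\le1/4.\tag{4.2}$$

On $\{\hat\jmath=j\}$, set $d_i=-Bp_j^{-1/2}\sin\omega_jy_i$ for $i\in I_j$, and $d_i=0$ otherwise. Then $|d|\le B$. Let $V_j=p_j^{-1}\sum_{I_j}\sin^2\omega_jy_i$, which lies in $[0,1]$ and has $E_uV_j=1/2$. On $\{\hat\jmath=j\}$, for every $u\ge1$,

$$d\cdot\nabla\log F_u=\frac{B\omega_ja_j(u)}{\sqrt{p_j}}\sum_{i\in I_j}\frac{\sin^2\omega_jy_i}{1+a_j(u)\cos\omega_jy_i}\ge\frac{BA\,a_j(u)V_j}{2\cdot16^j}\ge0.$$

By (4.2), $E_u(d\cdot\nabla\log F_u)\ge16^{-j}BA/(8e)$ for $16^j\le u\le2\cdot16^j$. These $k$ intervals are disjoint subsets of $[1,T+1]$, so

$$S(d)\ge\frac{kBA}{4eT}-B^2-o(1)\ge\Big(\frac k{11}-1\Big)\frac{BA}T-o(1).$$

For large $R$, we obtain $S_{\rm all}(B)\ge kBA/(22T)\ge B^2$. By (4.1), also $S_{\rm grad}(B)\le29BA\sqrt k/T$. Since $k$ is at least a constant multiple of $\log(\sqrt p/B)$, the result follows after decreasing $c$. ∎

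## 5. The LASSO Bound and Admissibility

Consider the model $Y=X\beta+\epsilon$ with $\epsilon\sim N(0,I)$ and $X^TX=nI$, and let $\hat\beta^o$ be the least squares estimate. Inequality (3.7) of Li and Goel (2006) places the LASSO within distance $\lambda\sqrt p/(2n)$ of $\hat\beta^o$. With $y=\sqrt n\hat\beta^o$ and $\theta=\sqrt n\beta$, this is the radius $B=\lambda\sqrt p/(2\sqrt n)$.

Their setting of fixed $p$ and $\lambda$ with $n\to\infty$ is thus the setting of Corollary 1. For $p\ge2$, the worst-case factor at the LASSO radius is $\frac14\log n+O(1)$, where the nominal prior may depend on $n$. Replacing the LASSO penalty by any other data-independent penalty, convex or not, cannot remove this factor while keeping the radius.

The lower bounds also survive an increase of the radius, and they cover all admissible estimators.

**Corollary 2.** *Take a nominal prior from Theorem 2 or 3, and suppose that the factor $\Lambda$ multiplying $S_{\rm grad}(B)$ there is positive. For $\gamma\ge1$, every posterior mode, posterior mean or admissible estimator of radius $\gamma B$ has savings at most $(\gamma/\Lambda)S_{\rm all}(B)$.*

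**Proof.** An admissible estimator of a normal mean under quadratic loss equals a generalized posterior mean almost everywhere (Brown (1971)). By (2.1), $S(d)\le\gamma S(d/\gamma)$, so $S_{\rm grad}(\gamma B)\le\gamma S_{\rm grad}(B)$. Now use Lemma 1. ∎

In particular, when $\Lambda>1$, an admissible estimator that dominates the limited translation rule cannot have a radius smaller than $\Lambda B$.

## 6. Discussion and Future Work

Our results are worst-case statements. The nominal priors in the examples depend on $B$ and $p$, and they are not log-concave. It would be useful to know whether the loss is bounded over log-concave nominal priors.

Two gaps remain at large radii. For $1\le B\le c\sqrt p$, we have placed the worst-case ratio $S_{\rm all}/S_{\rm grad}$ between the orders $\{\log(\sqrt p/B)\}^{1/2}$ and $\log(\sqrt p/B)$, and have not determined its order. In addition, Lemma 1 converts gradient estimators into posterior modes with negligible error only for small $B$. At large radii, our lower bounds apply to modes, but our upper bound applies only to gradient estimators.

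## 7. Proof of Theorem 1

We prove an inequality on a torus $\mathbb T=\mathbb R^p/L\mathbb Z^p$ and then transfer it by duality. In Lemmas 3 and 4, $m$ is a smooth positive probability density on $\mathbb T$, and $b$ is a smooth vector field with

$$\Delta m=\operatorname{div}(bm).$$

Write $s=\nabla\log m$, $w=|2s-b|$, $m(\Omega)=\int_\Omega m$ and $x\wedge t=\min(x,t)$. Working with $2s-b$ is what produces the constant $\frac12$.

We use the following standard fact (Bensoussan (1988, Chapter II)). For each measurable vector field $a$ on $\mathbb T$ with $|a|\le t$, the equation

$$\Delta\rho=\operatorname{div}(a\rho)\tag{7.1}$$

has a unique solution $\rho_a\in W^{1,2}$ with integral one. It is bounded above and below by positive constants that depend only on $t$ and $\mathbb T$.

Testing (7.1) against $\rho_a$ gives $\|\nabla\rho_a\|_2\le t\|\rho_a\|_2$. By compactness and uniqueness, $\rho_{a_n}\to\rho_a$ in $L^2$ whenever $|a_n|\le t$ and $a_n\to a$ weakly in $L^2$.

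**Lemma 3.** *For every $t>0$, there is a measurable set $\Omega\subset\mathbb T$ such that $|b|\le t$ almost everywhere outside $\Omega$, and*

$$t\,m(\Omega)\le\int_\Omega|b|m,\qquad\int_{\Omega^c}w^2m\le t^2m(\Omega)+\int_{\Omega^c}|b|^2m.\tag{7.2}$$

**Proof.** Put $v=bm$. If $\|v\|_1\ge t$, take $\Omega=\mathbb T$. Assume therefore that $\|v\|_1<t$.

For $0<\varepsilon<1$, consider the map on vector fields

$$u\mapsto(\varepsilon-\Delta)^{-1}(v-a\rho_a),\qquad a=\frac{tu}{(\varepsilon^2+|u|^2)^{1/2}}.$$

It is continuous on $L^2$, and its range is bounded in $W^{2,2}$. Schauder's theorem gives a fixed point $u_\varepsilon$, with corresponding $a_\varepsilon$ and $\rho_\varepsilon$:

$$\varepsilon u_\varepsilon-\Delta u_\varepsilon+a_\varepsilon\rho_\varepsilon=v.\tag{7.3}$$

Let $\bar u_\varepsilon$ be the average of $u_\varepsilon$. Since $\|\Delta u_\varepsilon\|_2\le\|v-a_\varepsilon\rho_\varepsilon\|_2$, the fields $u_\varepsilon-\bar u_\varepsilon$ are bounded in $W^{2,2}$ uniformly in $\varepsilon$. Testing (7.3) against $u_\varepsilon$ gives

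$$t\int(|u_\varepsilon|-\varepsilon)\rho_\varepsilon\le\int v\cdot u_\varepsilon.$$

Hence $(t-\|v\|_1)|\bar u_\varepsilon|$ is bounded as well.

Along a sequence $\varepsilon\to0$, we have $u_\varepsilon\to u$ weakly in $W^{2,2}$ and almost everywhere, $a_\varepsilon\to a$ weakly in $L^2$, and $\rho_\varepsilon\to\rho=\rho_a$ in $L^2$. With $\Omega=\{u\ne0\}$, the limits satisfy

$$-\Delta u+a\rho=v,\qquad|a|\le t,\qquad a=tu/|u|\ \text{ on }\Omega.\tag{7.4}$$

Taking the divergence in (7.4) shows that $\rho-m-\operatorname{div}u$ is harmonic. Its integral is zero, so

$$\rho=m+\operatorname{div}u.$$

The first and second derivatives of a $W^{2,2}$ function vanish almost everywhere on its zero set. Consequently, almost everywhere outside $\Omega$,

$$\rho=m,\qquad\nabla\rho=\nabla m,\qquad a=b.\tag{7.5}$$

In particular, $|b|\le t$ there. Since $\rho$ and $m$ both have integral one, also $\rho(\Omega)=m(\Omega)$.

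Test (7.4) against $u/(\eta^2+|u|^2)^{1/2}$. This is the gradient of a convex function evaluated at $u$, so the term $-\Delta u$ contributes a nonnegative amount. Letting $\eta\to0$ gives $t\rho(\Omega)\le\int_\Omega|v|$, which is the first inequality in (7.2).

Finally, test (7.1) against $\log\rho$. This gives $\int|\nabla\log\rho|^2\rho=\int(a\cdot\nabla\log\rho)\rho$, or equivalently

$$\int|2\nabla\log\rho-a|^2\rho=\int|a|^2\rho.$$

Restrict the left side to $\Omega^c$ and use (7.4) and (7.5). The second inequality in (7.2) follows. ∎

**Lemma 4.** *If in addition $\nabla^2\log m\succeq-I$, then $\int H_B(|s|)m\le K\int H_B(|b|)m$, with $K$ as in (2.3).*

**Proof.** Put $D=\int H_B(|b|)m$ and let $t\ge B$. Since $x^2/H_B(x)$ is nondecreasing,

$$(|b|\wedge t)^2\le\frac{t^2}{H_B(t)}H_B(|b|).\tag{7.6}$$

The first inequality in (7.2) and Jensen's inequality give $H_B(t)m(\Omega)\le\int_\Omega H_B(|b|)m$. Together with the rest of Lemma 3 and (7.6), this yields

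$$\int(w\wedge t)^2m\le2t^2m(\Omega)+\int_{\Omega^c}|b|^2m\le\frac{2t^2}{B(2t-B)}D.\tag{7.7}$$

Let $T=\max(B,\sqrt{p+2})$ and $q=|s|\wedge T$. Then

$$H_B(|s|)=H_B(q)+2B(|s|-T)_+,\qquad q\le\tfrac12(w\wedge2T)+\tfrac12(|b|\wedge2T).\tag{7.8}$$

We first bound the integral of $H_B(q)$. The identity $H_B(x)=\int_B^\infty(x\wedge t)^2Bt^{-2}\,dt$ and (7.7) give

$$\int H_B(w\wedge2T)m\le D\Big\{\int_B^{2T}\frac{2\,dt}{2t-B}+\frac{4T}{4T-B}\Big\}\le D\Big(\log\frac{4T}B+\frac43\Big).$$

By (7.8) and convexity,

$$\int H_B(q)m\le D\Big(\frac12\log\frac TB+2\Big).\tag{7.9}$$

We now bound the tail term. The map $\Phi(z)=(|z|\wedge T)^3z/|z|$ is Lipschitz and is the gradient of a convex function. Its divergence is at most $(p+2)(|z|\wedge T)^2$. Integrate by parts, first for a mollification of $\Phi$, and use $\nabla s\succeq-I$:

$$\int q^3|s|\,m=\int\Phi(s)\cdot\nabla m=-\int\operatorname{div}\{\Phi(s)\}\,m\le(p+2)\int q^2m.$$

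Since $p+2\le T^2$, it follows that $\int(|s|-T)_+m\le T^{-1}\int q^2m$. By (7.8), and by (7.6) and (7.7) with $t=2T$,

$$\int q^2m\le\frac32\cdot\frac{4T^2}{B(4T-B)}D\le\frac{2T}BD.$$

Thus $2B\int(|s|-T)_+m\le4D$. Adding (7.9) proves the lemma. ∎

**Proof of Theorem 1.** Return to $\mathbb R^p$, with $m=\pi_0*\phi_1$, and put $G=S_{\rm grad}(B)$. Let $C_0$ be the space of continuous vector fields that vanish at infinity. In $C_0\times\mathbb R$, consider the open convex set and the linear subspace

$$\Big\{(d,r):\|d\|_\infty<B,\ r>G+\int|d|^2m\Big\},\qquad\Big\{\Big(\nabla g,\ 2\int\nabla g\cdot\nabla m\Big):g\in C_c^\infty\Big\}.$$

They are disjoint by the definition of $G$. By the Hahn–Banach theorem, some closed hyperplane contains the second and misses the first. It cannot contain the axis $\{0\}\times\mathbb R$, so it is the graph of a continuous linear functional. Write this functional as $d\mapsto2\langle d,\nu\rangle$, where $\nu$ is a finite vector measure. Then $\operatorname{div}\nu=\Delta m$, and

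$$2\langle d,\nu\rangle-\int|d|^2m\le G\tag{7.10}$$

for $d\in C_0$ with $\|d\|_\infty<B$. By dominated convergence, (7.10) holds for every continuous $d$ with $|d|\le B$.

Put $m_\varepsilon=m*\phi_\varepsilon$. Let $\bar m$ and $\bar v$ be the sums of the translates of $m_\varepsilon$ and $\nu*\phi_\varepsilon$ over $L\mathbb Z^p$. They are smooth on $\mathbb T$ and satisfy $\operatorname{div}\bar v=\Delta\bar m$. The positive density $\bar m$ is a mixture of translates of $\phi_{1+\varepsilon}$. Hence $e^{|y|^2/2}\bar m$ is log-convex, that is, $\nabla^2\log\bar m\succeq-I$.

Put $b=\bar v/\bar m$ and $d=b\min(1,B/|b|)$. Applying (7.10) to $d*\phi_\varepsilon$ and using Jensen's inequality gives

$$\int_{\mathbb T}H_B(|b|)\bar m=\int_{\mathbb T}(2d\cdot\bar v-|d|^2\bar m)\le G.$$

Let $d_L$ be the periodic extension of the limited translation rule $d^*$ from $[-L/2,L/2)^p$. By Lemma 4,

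$$\int_{\mathbb R^p}(2d_L\cdot\nabla m_\varepsilon-|d_L|^2m_\varepsilon)\le\int_{\mathbb T}H_B(|\nabla\log\bar m|)\bar m\le KG.$$

Let $L\to\infty$ and then $\varepsilon\to0$. Since $m_\varepsilon\to m$ in $W^{1,1}$, the left side tends to $S(d^*)=S_{\rm all}(B)$. This proves (2.3), and the last statement of the theorem follows from Lemma 1. ∎

## References

Bensoussan, A. (1988). *Perturbation Methods in Optimal Control.* Wiley, Chichester.

Berger, J. (1980). A robust generalized Bayes estimator and confidence region for a multivariate normal mean. *Ann. Statist.* **8**, 716-761.

Bogachev, V. I., Popova, S. N. and Shaposhnikov, S. V. (2018). On $L^1$-estimates for probability solutions to Fokker–Planck–Kolmogorov equations. arXiv:1803.04568.

Bogachev, V. I. and Röckner, M. (1995). Regularity of invariant measures on finite and infinite dimensional spaces and applications. *J. Funct. Anal.* **133**, 168-223.

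Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42**, 855-903.

Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I: the Bayes case. *J. Amer. Statist. Assoc.* **66**, 807-815.

Ghosh, M., Papageorgiou, G. and Forrester, J. (2009). Multivariate limited translation hierarchical Bayes estimators. *J. Multivariate Anal.* **100**, 1398-1411.

Gribonval, R. and Nikolova, M. (2020). A characterization of proximity operators. *J. Math. Imaging Vision* **62**, 773-789.

Li, B. and Goel, P. K. (2006). Regularized optimization in statistical learning: a Bayesian perspective. *Statist. Sinica* **16**, 411-424.

Ornstein, D. (1962). A non-inequality for differential operators in the $L_1$ norm. *Arch. Rational Mech. Anal.* **11**, 40-49.

Ouyang, Y., Spector, D. and Stockdale, C. B. (2026). A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform on $\mathbb R^n$. arXiv:2608.18068.

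Pericchi, L. R. and Smith, A. F. M. (1992). Exact and approximate posterior moments for a normal location parameter. *J. Roy. Statist. Soc. Ser. B* **54**, 793-804.
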